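# Nearly Horizon-Free Imitation Learning in Low-Rank MDPs with an Unknown Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral representations of the transition kernel are used as a basis for imitation learning, in the hope that structure in the dynamics can replace a model of the expert. Existing guarantees of this kind need a number of demonstrations that is polynomial in the horizon. We show that this cost is avoidable, even when the representation is unknown and the expert has unlimited memory.

We consider a discounted MDP of rank $d$ whose state-action feature map lies in a known finite class $\Phi$. The learner receives expert episodes only. It has no rewards, no interaction, no pre-training data and no model of the next-state features. For every history-dependent expert, we prove that $\mathrm{poly}(d,\log|\Phi|,1/\epsilon,\log\frac1{1-\gamma})$ episodes suffice to match the expert's normalized value within $\epsilon$, simultaneously for all bounded linear rewards. For stationary experts, $\widetilde O((d+\log|\Phi|)/\epsilon^2)$ episodes suffice. Up to logarithms, this is optimal among bounds that hold for all discount factors. Neither bound depends on the number of states or actions. The results are statistical: our procedures enumerate function classes.

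## 1 Introduction

Imitation learning seeks a policy that performs like an expert, given recordings of the expert's behavior. Its central difficulty is the horizon $H=1/(1-\gamma)$, over which small errors accumulate. If the expert belongs to a small known policy class, maximum likelihood avoids this accumulation (Foster et al., 2024). Real demonstrations, however, may come from many people who use their memory and who disagree with each other.

Representation learning offers an alternative, which is to model the environment. In a low-rank MDP, an action affects the future only through a $d$-dimensional feature. Ren et al. (2023) learn this feature by spectral decomposition and use it for latent behavioral cloning. They analyze online and offline reinforcement learning, and support the imitation method with experiments. This leaves a basic question. *Can a spectral representation fully replace a model of the expert, with no polynomial cost in the horizon?*

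There are two obstacles. First, the log-linear policies built from the representation can fail. Fitted by maximum likelihood, they need $\Omega(H)$ episodes even with exact features and two states (Proposition 1). Second, the learner must use all of the roughly $H$ dependent steps in each episode. When the features are unknown, it also has to satisfy many candidate feature maps at once, which calls for a rich policy. An expert with memory can encode earlier states in later actions, so such a policy can overfit even the steps that were held out from its training.

We answer the question positively. In summary:

- We give a second-moment inequality that certifies a policy and telescopes along episodes (Section 3).
- We introduce a replay schedule that reads each episode in time order and still estimates one fixed objective in every round. It gives a bound that is polylogarithmic in $H$ for **unknown features and arbitrary history-dependent experts** (Theorem 1).
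- For stationary experts, a simpler procedure needs $\widetilde O((d+\log|\Phi|)/\epsilon^2)$ episodes (Theorem 2). We prove that both terms are necessary (Theorem 3).

## 2 Preliminaries

### 2.1 Low-Rank Markov Decision Processes

We consider a countable state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $P$, an initial distribution $\rho$ and a known discount factor $\gamma\in(0,1)$. We write $p(f)$ for the integral of $f$ under $p$. The letter $C$ and the symbol $\lesssim$ stand for absolute constants.

**Assumption 1 (Low rank; Jin et al., 2020; Agarwal et al., 2020).** We have $P(s'|s,a)=\langle\phi^*(s,a),\mu(s')\rangle$, where $\phi^*$ belongs to a known finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$. The unknown map $\mu$ satisfies $\|\sum_s f(s)\mu(s)\|_2\le\sqrt d\,\|f\|_\infty$ and is otherwise arbitrary.

A reward is *linear* if it is a linear function of $\phi^*$ with values in $[0,1]$. The normalized value of a policy is $J_r(\pi)=(1-\gamma)\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t)$.

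The learner observes $N$ independent episodes of an expert $\pi_E$. After each step, an episode ends with probability $1-\gamma$, independently of the past. The *return* $(1-\gamma)\sum_t r(s_t,a_t)$ of an episode therefore has mean $J_r(\pi_E)$, and it is sub-exponential with an absolute constant. The goal is to control

$$\mathrm{Err}(\pi)=\sup_{r\text{ linear}}|J_r(\pi)-J_r(\pi_E)|.$$

The state visitation distribution satisfies $d^\pi(f)=(1-\gamma)\rho(f)+\gamma J_{Pf}(\pi)$, and $Pf$ is a linear reward when $0\le f\le1$. Thus $\mathrm{Err}(\pi)$ also bounds the total variation distance between $d^\pi$ and $d^{\pi_E}$.

### 2.2 The Horizon in Existing Approaches

The table lists the number of episodes that suffice for normalized error $\epsilon$, without logarithmic factors.

| Method | Knowledge of the MDP | Expert | Episodes |
|---|---|---|---|
| Foster et al. (2024) | none | in a known class $\Pi$ | $\log\lvert\Pi\rvert/\epsilon^2$ |
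| Moulin et al. (2025) | $\phi^*$ | arbitrary | $H^2d/\epsilon^2$ |
| Moulin et al. (2025) | $\Phi$ | arbitrary | $H^4(d+\log\lvert\Phi\rvert)/\epsilon^4$ |
| **Theorem 1** | $\Phi$ | arbitrary | $d^{10}\log^2(2\lvert\Phi\rvert)/\epsilon^{11}$ |
| **Theorem 2** | $\Phi$ | stationary | $(d+\log\lvert\Phi\rvert)/\epsilon^2$ |

The bounds of Moulin et al. hold under $Q^\pi$-realizability, which is weaker than Assumption 1, and they use one independent state-action pair per episode. They would remain polynomial in $H$ even if each episode supplied $H$ independent pairs.

Ren et al. (2023) motivate latent cloning through the policies $\pi_w(a|s)\propto\exp\langle w,\phi^*(s,a)\rangle$. Fitting this family directly does not remove the horizon.

**Proposition 1.** For every $\gamma\ge1/2$ there are a two-state MDP of rank two and a deterministic stationary expert with the following property. If $N\le H/3200$, then with probability at least $1/11$ the maximum likelihood policy in the closure of $\{\pi_w\}$ has $\mathrm{Err}\ge1/3$.

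## 3 Imitation by Second-Moment Domination

**Slots and types.** Append a symbol $\bot$ to each episode, and call its entries *slots*. Slot $t$ contains $x_t=(s_t,a_t)$ or $x_t=s_t=\bot$. Given the earlier slots, $s_t$ has law $p_t$, where

$$p_1=\rho,\qquad p_{t+1}=\gamma P(\cdot|x_t)+(1-\gamma)\delta_\bot .$$

For $\psi\in\Phi$, the *$\psi$-type* of a slot is the vector in $\mathbb R^{d+2}$ given by $z_1=(1,0,0)$ and $z_{t+1}=(0,1,\psi(x_t))$. It is known before the slot is read. When $\psi=\phi^*$, the type $z$ determines the law, which we denote by $p_z$:

$$p_z(f)=\langle z,w_f\rangle,\qquad w_f=\Big(\rho(f),\,(1-\gamma)f(\bot),\,\gamma\sum_s f(s)\mu(s)\Big),\qquad \|w_f\|\le2\sqrt d\,\|f\|_\infty.\tag{1}$$

**Critics.** Fix $\epsilon\le1/2$ and a small $\iota>0$. Let $\mathcal F_\phi$ be a sup-norm $\iota$-net, of size at most $(3/\iota)^d$, inside the set of $[0,1]$-valued linear functions of $\phi$. Extend these functions by $0$ at $\bot$. Set

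$$\mathcal F=\bigcup_{\phi\in\Phi}\mathcal F_\phi,\qquad \mathcal Q=\{1+\eta q:\ q\in\mathcal F,\ \eta=\pm\epsilon\}.$$

When a stationary policy $\pi$ is understood, we write $V(s)=\mathbb E_{a\sim\pi(s)}Q(s,a)$ and $v(s)=\mathbb E_{a\sim\pi(s)}q(s,a)$, with $V(\bot)=1$ and $v(\bot)=0$.

Both algorithms look for a policy such that

$$\sum_t p_t(V)^2\le\sum_tQ(x_t)^2+\text{(small)}\qquad\text{for all }Q\in\mathcal Q.\tag{2}$$

If $q$ is the true normalized action-value function of the policy, the two sides telescope, and (2) bounds the value gap (Lemma 2).

**Policies and weights.** For a distribution $\lambda$ on $\mathcal Q$, let $\pi_\lambda(\cdot|s)$ minimize $\mathbb E_{Q\sim\lambda}V(s)^2$ over action distributions. First-order optimality gives $\mathbb E_\lambda[V(s)(Q(s,a)-V(s))]\ge0$ for every $a$. Hence, for every slot content $x$ with state $s$,

$$\mathbb E_\lambda\big[V(s)^2+(Q(x)-V(s))^2\big]\le\mathbb E_\lambda Q(x)^2.\tag{3}$$

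Given gains $Y_j(h)$ for hypotheses $h$ in a finite set, we always use the weights

$$\lambda_j(h)\propto\exp\sum_{i<j}\big(Y_i(h)+Y_i(h)^2\big).\tag{4}$$

### 3.1 Stationary Experts

Define $\ell_Q(\pi;x)=V(s)^2-Q(x)^2+\frac12(Q(x)-V(s))^2$. This function is convex in $\pi$.

> **Algorithm 1 (Shuffled fit).**
> 1. Put all $n$ slots of the $N$ episodes in uniformly random order $x_{(1)},\dots,x_{(n)}$.
> 2. For $j=1,\dots,n$, set $\pi_j=\pi_{\lambda_j}$ and $Y_j(Q)=\ell_Q(\pi_j;x_{(j)})/50$.
> 3. Return $\widehat\pi(\cdot|s)=\frac1n\sum_j\pi_j(\cdot|s)$.

### 3.2 History-Dependent Experts

Shuffling is unsafe when later actions reveal earlier states. Reading episodes one after another has a different flaw: the learner's iterates adapt to the current stretch of data, so their average need not satisfy (2).

We therefore take the right side of (2) from *target* episodes and estimate the left side from separate *donor* episodes. Many donors are read concurrently, each in time order. In each round, the types of the waiting donors are linearly combined to reproduce the target types. This requires a guess of $\phi^*$, which we validate afterwards.

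A *candidate* is a pair $c=(\psi,T)\in\Phi\times\mathcal T$. Here $\mathcal T$ is the finite set of $D\times D$ matrices in Lemma 7, with $D=(d+2)^2$. The candidate assigns to a slot of $\psi$-type $z$ the vector $y=z\otimes z$ and the weight $\tau(z)=\|Ty\|$. A slot is *kept* if the weights in its episode, up to and including its own, sum to at most $1$. This is known before the slot is read. An episode is *complete* if all its slots are kept.

Let $\mathcal W_\psi$ be a Euclidean $\iota$-net inside the set of $w$ with $\|w\|\le3\sqrt d$ and $|\langle w,z\rangle|\le2$ for all $\psi$-types $z$. The numerical parameters below are set in Appendix A.2.

> **Algorithm 2 (Scheduled fit).** Input: a candidate $(\psi,T)$, $n_1$ target episodes and $m$ donor episodes.
> 1. Let $\mathcal I$ be the set of kept target slots, and let $\zeta=\sum_{t\in\mathcal I}y_t$. For $h=(Q,w)\in\mathcal Q\times\mathcal W_\psi$, let $b_h=\sum_{t\in\mathcal I}[\langle w,z_t\rangle^2-Q(x_t)^2]$.
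> 2. Give each donor a clock. A donor is idle while its clock is nonpositive, and after its kept slots run out. At clock value $1$ it waits at its first slot. A *tick* increases the clock by one and, with probability $4/(B\tau(z))$, *fires* the waiting slot. A fired slot is read, and the donor moves to its next slot. Start each clock at an independent uniform value in $\{-B+1,\dots,B\}$, simulating any earlier ticks.
> 3. For $j=1,\dots,mB/2$:
>    - Let $\pi_j=\pi_\lambda$, where $\lambda$ is the $\mathcal Q$-marginal of $\lambda_j$.
>    - Let $\hat y_k=Ty/\tau(z)$ for the waiting slot of donor $k$, or $0$ if it is idle. Set $\Sigma=\frac1m\sum_k\hat y_k\hat y_k^\top+\frac{\nu}{20\beta}TT^\top$.
>    - Tick a uniformly random donor $k$. If it fires, let $z$ and $s$ be the type and state of the fired slot.
>    - If $\Sigma\not\succeq I/(40\beta)$, set $Y_j=0$. Otherwise, computing $V$ from $\pi_j$, set
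> $$Y_j(h)=\alpha\Big[b_h+\mathbf 1\{\text{fired}\}\,\frac B4\,\langle\hat y_k,\Sigma^{-1}T\zeta\rangle\,g_h(s,z)\Big],$$
> $$g_h(s,z)=2\langle w,z\rangle\big(V(s)-\langle w,z\rangle\big)+\tfrac14\big(V(s)-\langle w,z\rangle\big)^2 .$$
> 4. Return the statewise average $\pi^c$ of the policies $\pi_j$.

**Validation.** Take $m$ further episodes. For a policy $\pi^c$ and $q,r\in\mathcal F$, let

$$\mathrm{td}_t=v(s_{t+1})+(1-\gamma)r(x_t)-q(x_t),\qquad \sigma_f=\operatorname{sign}\big(\gamma f+(1-\gamma)r-q\big).$$

The pair $(q,r)$ *passes* if

$$\sum_t\sigma_f(x_t)\,\mathrm{td}_t\le\kappa\sum_t\mathrm{td}_t^2+2L/\kappa\qquad\text{for all }f\in\mathcal F.\tag{5}$$

The sums run over validation steps whose next slot is kept by $c$.

A map $\phi$ *objects* to $\pi^c$ if some $q,r\in\mathcal F_\phi$ pass, and yet the validation average of $v(s_1)$ differs by more than $C_0\epsilon$ from the average return of $r$ over the full validation episodes.

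> **Algorithm 3 (Selection).**
> 1. For $i=1,\dots,M$, use $n_1+2m$ new episodes to compute and validate $\pi^{c,i}$ for every candidate $c$.
> 2. Choose $\hat c$ to minimize $\max_{\phi\in\Phi}\#\{i:\phi\text{ objects to }\pi^{c,i}\}$.
> 3. Return the policy that draws $i$ uniformly at the start of an episode and then follows $\pi^{\hat c,i}$.

**Remark.** The procedure need not identify $\phi^*$. In general it cannot, because feature maps may differ only on actions that the expert never takes.

## 4 Theoretical Analysis

### 4.1 Sample Complexity

**Theorem 1 (Arbitrary experts).** Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1/2]$. Let $\pi_E$ be any randomized history-dependent policy. Algorithm 3, run with accuracy $\epsilon/C$, uses

$$N=\frac{d^{10}\log^2(2|\Phi|/\delta)}{\epsilon^{11}}\cdot\mathrm{polylog}\Big(\frac{2d\log(2|\Phi|)}{(1-\gamma)\epsilon}\Big)$$

episodes. With probability at least $1-\delta$, its output satisfies $\mathrm{Err}\le\epsilon$.

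The theorem covers time-varying experts, experts with unbounded memory, and data in which each episode has its own randomly drawn demonstrator. We have not optimized the exponents.

**Theorem 2 (Stationary experts).** Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1/2]$. Let $\pi_E:\mathcal S\to\Delta(\mathcal A)$ be any stationary policy. Run Algorithm 1 with accuracy $\epsilon/C$ on

$$N=\Big\lceil\frac{C'}{\epsilon^2}\Big(d\log\frac{d}{(1-\gamma)\epsilon\delta}+\log|\Phi|\Big)\Big\rceil$$

episodes, where $C'$ is a large absolute constant. With probability at least $1-\delta$, its output satisfies $\mathrm{Err}\le\epsilon$.

### 4.2 Lower Bounds

**Theorem 3.** There is an absolute $c_0>0$ such that the following holds for $\epsilon\le c_0$. Consider a learner that achieves $\mathrm{Err}\le\epsilon$ with probability $2/3$ whenever Assumption 1 holds and the expert is stationary.

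1. For every $\gamma$ and every $d\ge2$, it needs $N\ge c_0d/\epsilon^2$ for some class with $|\Phi|=1$.
2. For $\gamma=1/2$, $d=2$ and every integer $k\ge\epsilon^{-4}$, it needs $N\ge c_0\log k/\epsilon^2$ for some class with $|\Phi|=k$.

Thus no bound that holds for all $\gamma$ improves on Theorem 2 by more than logarithmic factors. The proofs are in Appendix A.

## 5 Related Work

**Representations for imitation.** Nachum and Yang (2021) and Yang et al. (2022) pre-train dynamics features and bound the error of subsequent imitation. Their bounds require auxiliary data with coverage and have polynomial horizon factors. Ren et al. (2023) use spectral features in this pipeline. Our results need no auxiliary data, but they lack the computational simplicity of those methods.

**Imitation without expert realizability.** Rohatgi et al. (2025) study how misspecification of the policy class is amplified by the horizon. The closest results to ours are those of Moulin et al. (2025), compared in Section 2.2. Viano et al. (2026) study the benefit of interaction in value-based imitation. Syed and Schapire (2007) use multiplicative weights over rewards when the dynamics are known. Joshi et al. (2025) obtain an $\epsilon^{-2}$ rate for finite reward classes in one-step problems, by a single online pass. Algorithm 1 adopts this online reweighting pattern, with a quadratic payoff suited to long episodes.

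**Techniques.** Update (4) is a variant of second-order multiplicative weights (Cesa-Bianchi et al., 2007), used as in approachability (Blackwell, 1956). Lemma 2 is related to total-variance arguments (Azar et al., 2013). Test (5) is in the spirit of Bellman-consistent version spaces (Xie et al., 2021). Lemma 7 combines $\ell_1$ Lewis weights (Cohen and Peng, 2015) with outlier removal (Dunagan and Vempala, 2004). Theorem 2 uses the soft local times of Popov and Teixeira (2015), which Theorem 1 does not need.

## 6 Conclusion

In an exactly low-rank MDP, a finite class that contains the state-action representation can replace a model of the expert. The number of demonstrations then grows only polylogarithmically with the horizon, even for experts with unlimited memory. Two questions remain open: whether the rate of Theorem 2 holds for history-dependent experts, and whether an optimization oracle can replace enumeration of the function classes.

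## A Proof Details

### A.1 Two Basic Lemmas

Consider a collection of episodes, each restricted to an initial segment of kept slots. Whether a slot is kept must be decided before it is read. Let $\mathbb E_t$ and $\mathrm{Var}_t$ refer to the conditional law of $x_t$ given the past, with the integrand treated as a fixed function.

**Lemma 1.** With probability at least $1-\delta$, for all $Q\in\mathcal Q$,

$$\sum_{t\text{ kept}}\big(\mathbb E_tQ^2-Q(x_t)^2\big)\le\frac18\sum_{t\text{ kept}}\mathrm{Var}_t(Q)+C\log(|\mathcal Q|/\delta).$$

*Proof.* Since $Q\in[1/2,3/2]$, we have $\mathrm{Var}_t(Q^2)\le9\mathrm{Var}_t(Q)$. Apply Freedman's exponential supermartingale with parameter $1/72$, then Ville's inequality and a union bound. ∎

**Lemma 2 (Telescoping).** Fix a stationary policy and functions $q,r$ with values in $[0,1]$ and $q(\bot)=0$. Let $e=\gamma Pv+(1-\gamma)r-q$. Suppose that, over $N$ episodes and for both $Q=1\pm\epsilon q$,

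$$\sum_{t\text{ kept}}\big[p_t(V)^2-Q(x_t)^2\big]\le\Gamma .$$

Write $\sum'$ for the sum over steps whose next slot is kept. Let $\bar R=\frac{1-\gamma}N\sum'r(x_t)$, and let $N_{\rm inc}$ be the number of incomplete episodes. Then

$$2\epsilon N|\rho(v)-\bar R|\le\Gamma+C\Big(\epsilon^2N(1+\bar R)+\epsilon N_{\rm inc}+\epsilon{\sum}'|e(x_t)|\Big).$$

*Proof.* Let $Q=1+\eta q$. An episode with kept slots $1,\dots,k$, where $k\ge1$, contributes

$$\rho(V)^2-Q(x_k)^2+\sum_{t<k}\big(p_{t+1}(V)-Q(x_t)\big)\big(p_{t+1}(V)+Q(x_t)\big).$$

In each product, the first factor equals $\eta(e(x_t)-(1-\gamma)r(x_t))$ and the second lies in $[2-2\epsilon,2+2\epsilon]$. Put $R=(1-\gamma)\sum_{t<k}r(x_t)$. The contribution is then

$$2\eta\big(\rho(v)-R\big)-2\eta q(x_k)+O\Big(\epsilon^2(1+R)+\epsilon\sum_{t<k}|e(x_t)|\Big).$$

A complete episode has $q(x_k)=0$. An episode with no kept slot is incomplete and contributes $0=2\eta\rho(v)+O(\epsilon)$. Sum over episodes, and give $\eta$ the sign of $\rho(v)-\bar R$. ∎

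### A.2 Proof of Theorem 1

We prove that the error is $O(\epsilon)$ when the algorithm is run with accuracy $\epsilon$.

**Proof sketch.**

- For one candidate $c^*$, the target sample dominates every nonnegative quadratic function of the type (Lemma 3).
- For this candidate, Algorithm 2 satisfies (2) for all critics, with a variance term to spare (Lemma 4).
- The spare term pays for the error of the test. Each fixed $\phi$ therefore rarely objects to $c^*$, whereas $\phi^*$ objects to inaccurate policies (Lemma 5).

**Parameters.** Let $K=2dH\log(2|\Phi|)/\epsilon$ and $\Lambda=\log K$. Set

$$\iota=\nu=K^{-C_1},\qquad L=C_2(d^4\Lambda+\log|\Phi|),\qquad \beta=\lceil C_2d^2\Lambda/\epsilon^2\rceil,$$

$$n_1=\lceil C_2(\beta^2\Lambda+L/\epsilon^2)\rceil,\qquad m=\beta^3n_1,\qquad \bar n=2Hn_1/\epsilon,\qquad B=2\lceil\bar n^2\rceil,$$

$$\alpha=\frac1{C_3Bm},\qquad \kappa=\frac{\epsilon^2}{C_3d\beta},\qquad M=\Big\lceil\frac{C_3\log(2|\Phi|/\delta)}\epsilon\Big\rceil .$$

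First choose $C_0$ and $C_3$ large. Then take $C_2$ to be a large fixed multiple of $C_1$, and choose $C_1$ large.

The quantities $d,H,m,B,1/\epsilon$ are at most $(C_2K)^{O(1)}$, with an absolute exponent. We may therefore assume that $\iota$ and $\sqrt\nu$ are smaller than the reciprocal of each fixed polynomial in these quantities that appears below. Also, $L$ dominates $\log(|\Phi||\mathcal T||\mathcal F|^3|\mathcal W_\psi|/\epsilon)$.

Let $c^*=(\phi^*,T)$, where $T$ and the matrix $\Omega$ are given by Lemma 7. With our choice of $\beta$, an episode is incomplete with probability at most $\epsilon^2$. Types and kept slots refer to $c^*$ unless stated otherwise.

**Lemma 3 (Target sample).** With probability $1-O(\epsilon)$, all of the following hold.

1. We have $|\mathcal I|\le\bar n$, and the conclusion of Lemma 1 holds with last term $CL$.
2. We have $N_{\rm inc}\le\epsilon n_1$, and $|\bar R-J_r(\pi_E)|\lesssim\epsilon$ for every $r\in\mathcal F$.
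3. Let $f(z)=\langle u,z\otimes z\rangle$ be nonnegative on all types, with $\|u\|\le Cd$. Then every type $z$ satisfies
$$f(z)\le\frac{2\beta}{n_1}\,\tau(z)\Big(\sum_{t\in\mathcal I}f(z_t)+1\Big).\tag{6}$$

*Proof.* An episode has at most $2H$ slots in expectation. Item 1 and the bound on $N_{\rm inc}$ follow from Markov's inequality and Lemma 1.

By Bernstein's inequality, the average full return is within $\epsilon$ of $J_r(\pi_E)$ for all $r\in\mathcal F$. Truncation changes a return by at most $(1-\gamma)\cdot\text{length}\cdot\mathbf 1\{\text{incomplete}\}$. This variable has second moment at most $2$, and its mean is at most $\sqrt2\epsilon$ by Cauchy–Schwarz. Chebyshev's inequality now gives item 2.

For item 3, let $\widehat\Omega$ be the empirical version of $\Omega$ on the targets. Each episode contributes a positive semidefinite matrix of trace at most $1$. The matrix Hoeffding inequality gives $\|\widehat\Omega-\Omega\|\le1/(2\beta)$ with probability $1-\epsilon$.

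Put $u'=T^{-\top}u$, so that $f(z)=\langle u',Ty\rangle\le\|u'\|\tau(z)$. Lemma 7 gives

$$\tfrac12\|u'\|^2\le\beta\,u'^\top\widehat\Omega u'+\nu\|u\|^2\le\frac\beta{n_1}\|u'\|\sum_{t\in\mathcal I}f(z_t)+3\sqrt\nu\,\|u\|\,\|u'\|.$$

Divide by $\|u'\|$ and use the smallness of $\nu$ to obtain (6). ∎

The first two coordinates of every type sum to $1$. Together with (1), this shows that each of

$$p_z(g_h(\cdot,z)),\qquad p_z\big((V-\langle w,z\rangle)^2\big),\qquad \mathrm{Var}_{p_z}(v)$$

has the form $\langle u,z\otimes z\rangle$ with $\|u\|\le Cd$.

**Lemma 4 (Scheduled fit).** With probability $1-O(\epsilon)$, the policy $\pi^{c^*}$ satisfies, for every $Q=1\pm\epsilon q\in\mathcal Q$,

$$\sum_{t\in\mathcal I}\big[p_t(V)^2-Q(x_t)^2\big]\le CL-\frac{\epsilon^2}4\sum_{t\in\mathcal I}\mathrm{Var}_{p_t}(v).\tag{7}$$

*Proof.* Condition on a target sample that satisfies Lemma 3. For $h=(Q,w)$ and a stationary policy $\pi$, define

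$$W_h(\pi)=\sum_{t\in\mathcal I}p_t\big((V-\langle w,z_t\rangle)^2\big),$$

$$F_h(\pi)=b_h+\sum_{t\in\mathcal I}p_t(g_h(\cdot,z_t))=\sum_{t\in\mathcal I}\big[p_t(V^2)-Q(x_t)^2\big]-\tfrac34W_h(\pi).$$

The first expression for $F_h$ shows that it is convex in $\pi$.

*Step 1: every weighting has a good response.* Let $\lambda$ be any distribution on hypotheses, and compute $V$ from $\pi_\lambda$. Integrate (3) against the conditional law of $x_t$, sum over $\mathcal I$, and apply Lemma 1. Since

$$\mathrm{Var}_t(Q)\le2\,\mathbb E_t(Q-V)^2+2\,p_t\big((V-\langle w,z_t\rangle)^2\big),$$

we obtain

$$\mathbb E_{h\sim\lambda}\big[F_h(\pi_\lambda)+\tfrac12W_h(\pi_\lambda)\big]\le CL\qquad\text{for all }\lambda.\tag{8}$$

No union bound over $\lambda$ is needed, because Lemma 1 does not involve the policy.

*Step 2: $\Sigma$ is well conditioned in every round.* Each donor is selected $B/2$ times in expectation. Except with probability $me^{-B/6}$, none is selected more than $B$ times. Condition on such a sequence of selections. The donors are then independent, and in any fixed round each clock is uniform on an interval of $2B$ integers that contains $\{1,\dots,B\}$.

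Fix a complete donor episode. The number of clock values spent at slot $t$ is geometric with mean $B\tau(z_t)/4\le B/4$. The total for the earlier slots has mean at most $B/4$, so it is at most $B/2$ with probability at least $1/2$. The expected number of clock values in $\{1,\dots,B\}$ spent at slot $t$ is therefore at least

$$\tfrac12(1-e^{-2})\,B\tau(z_t)/4\ge B\tau(z_t)/10 .$$

It follows that $\mathbb E\,\hat y_k\hat y_k^\top\succeq\Omega/20$. Lemma 7 then gives $\mathbb E\Sigma\succeq I/(20\beta)$.

By matrix Hoeffding, $\Sigma\succeq I/(40\beta)$ fails in a given round with probability at most $D\exp(-m/(C\beta^2))$. A union bound shows that it holds in all rounds with probability $1-O(\epsilon)$. We now remove the conditioning on the selections.

*Step 3: the gains are nearly unbiased.* Let $\mathbb E_j$ condition on everything read or drawn before round $j$. The donors are independent and are read in time order. Hence a waiting slot of type $z$ has conditional state law $p_z$, whatever the memory of the expert.

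Consider a well-conditioned round, and put $\vartheta=\Sigma^{-1}T\zeta$. Since $\|T\zeta\|\le n_1$, we have $\|\vartheta\|\le40\beta n_1$. Let $z^k$ and $y^k$ belong to the waiting slot of donor $k$. Multiplying $T\zeta=\Sigma\vartheta$ by $T^{-1}$ gives

$$\zeta=\frac1m\sum_{k\text{ waiting}}\frac{\langle\hat y_k,\vartheta\rangle}{\tau(z^k)}\,y^k+\frac\nu{20\beta}T^\top\vartheta .$$

The last term has norm at most $6\sqrt\nu\,n_1$. Donor $k$ fires with probability $4/(mB\tau(z^k))$, and $p_z(g_h(\cdot,z))$ is linear in $y$. Therefore

$$|\mathbb E_jY_j(h)-\alpha F_h(\pi_j)|\le\alpha .\tag{9}$$

*Step 4: the variance is absorbed.* We have $|b_h|\le4\bar n$ and $|g_h|\le5|V-\langle w,z\rangle|$. Thus $|Y_j|\lesssim\alpha B\beta n_1$, so $|Y_j|\le1/4$. By (6),

$$\frac{\mathbb E_jY_j(h)^2}{\alpha^2}\lesssim\bar n^2+\frac{B\beta^2n_1^2}m\sum_{k\text{ waiting}}\frac{p_{z^k}\big((V-\langle w,z^k\rangle)^2\big)}{\tau(z^k)}\lesssim Bm\,\big(W_h(\pi_j)+1\big).$$

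For large $C_3$, this yields $2\mathbb E_jY_j(h)^2\le\frac\alpha2(W_h(\pi_j)+1)$. Combining it with (8) and (9),

$$\mathbb E_{h\sim\lambda_j}\mathbb E_j\big[Y_j(h)+2Y_j(h)^2\big]\le C\alpha L .$$

This inequality also holds in rounds with $Y_j=0$.

*Step 5: averaging.* Apply Lemma 6 with confidence parameter $\epsilon$, and intersect with the event of Step 2. There are $mB/2$ rounds, and $\alpha mB=1/C_3$. So the average of $F_h(\pi_j)$ is $O(L)$ for every $h$. By convexity, $F_h(\pi^{c^*})\lesssim L$.

Given $Q$, compute $V$ from $\pi^{c^*}$ and choose $w\in\mathcal W_{\phi^*}$ within $\iota$ of $w_V$. Up to an error $O(\iota\bar n)$,

$$F_h(\pi^{c^*})=\sum_{t\in\mathcal I}\big[p_t(V)^2+\tfrac14\mathrm{Var}_{p_t}(V)-Q(x_t)^2\big].$$

Since $\mathrm{Var}_{p_t}(V)=\epsilon^2\mathrm{Var}_{p_t}(v)$, this proves (7). ∎

**Lemma 5 (Validation).** In one repetition, the following hold.

1. With probability $1-O(\epsilon)$, every $\pi^c$ to which $\phi^*$ does not object has $\mathrm{Err}(\pi^c)\le(C_0+4)\epsilon$.
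2. Each fixed $\phi\in\Phi$ objects to $\pi^{c^*}$ with probability $O(\epsilon)$.

*Proof.* The validation episodes are independent of all the policies $\pi^c$. Put $U_t=\kappa\sigma_f(x_t)\mathrm{td}_t$, so that $|U_t|\le1/4$. Let $\mathbb E'$ condition on the history through $x_t$. Then $\mathbb E'\mathrm{td}_t=e(x_t)$, with $e$ as in Lemma 2.

The inequalities (13), with $Y=-U_t$, give two exponential supermartingales. With probability $1-O(\epsilon)$, simultaneously for all $c,q,r,f$,

$$\sum_t\mathbb E'[U_t-2U_t^2]-L\le\sum_t(U_t-U_t^2)\le\sum_t\mathbb E'U_t+L.\tag{10}$$

With probability $1-O(\epsilon)$, two more facts hold. There are at most $2Hm/\epsilon$ validation slots. Also, the two validation averages are within $\epsilon$ of $\rho(v)$ and $J_r(\pi_E)$, for all $c,q,r$. We work on these events. Note that (5) says exactly that $\sum_t(U_t-U_t^2)\le2L$.

*Item 1.* Fix $c$ and a linear reward $r^\circ$. The normalized action-value function $q^\circ$ of $\pi^c$ is linear in $\phi^*$ and takes values in $[0,1]$. Choose $q,r\in\mathcal F_{\phi^*}$ within $\iota$ of $q^\circ,r^\circ$. Then $|e|\le3\iota$, so the upper bound in (10) shows that $(q,r)$ passes.

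Moreover, $|\rho(v)-J_{r^\circ}(\pi^c)|\le\iota$. If $\phi^*$ does not object, we conclude that $|J_{r^\circ}(\pi^c)-J_{r^\circ}(\pi_E)|\le(C_0+2)\epsilon+2\iota$.

*Item 2.* Suppose that $q,r\in\mathcal F_\phi$ pass for $\pi^{c^*}$. Choose $f\in\mathcal F_{\phi^*}$ within $\iota$ of $Pv$. Then $\sigma_fe\ge|e|-2\iota$. Also, $\mathbb E'\mathrm{td}_t^2\le\mathrm{Var}_{p_{t+1}}(v)+2|e(x_t)|$. The lower bound in (10) gives

$${\sum_{\rm val}}'|e(x_t)|\lesssim\kappa{\sum_{\rm val}}'\mathrm{Var}_{p_{t+1}}(v)+L/\kappa .$$

Let $\mathcal V=\sum_{t\in\mathcal I}\mathrm{Var}_{p_t}(v)$. The kept slots of an episode have total weight at most $1$. Hence (6) bounds the sum of variances above by $2\beta m(\mathcal V+1)/n_1$.

The residual $e$ lies in the span of the coordinates of $\phi$ and $\phi^*$. This is a fixed space of dimension at most $2d$. Apply Lemma 8 to the seminorms $\sum'|e(x_t)|$ of the individual target and validation episodes. With probability $1-\epsilon$, for all passing pairs in $\mathcal F_\phi$,

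$${\sum_{\rm target}}'|e(x_t)|\le\frac{4dn_1}{\epsilon m}{\sum_{\rm val}}'|e(x_t)|\lesssim\frac{\epsilon(\mathcal V+1)}{C_3}+\epsilon n_1 .$$

Now apply Lemma 2 to the targets, with $\Gamma=CL-\epsilon^2\mathcal V/4$ from Lemma 4. For large $C_3$, the total coefficient of $\mathcal V$ is nonpositive. Lemma 3 and $n_1\ge L/\epsilon^2$ then give $|\rho(v)-J_r(\pi_E)|\lesssim\epsilon$. For large $C_0$, the map $\phi$ therefore does not object. ∎

*Proof of Theorem 1.* The $M$ repetitions are independent. Apply a Chernoff bound to each of the $|\Phi|+1$ failure events in Lemma 5. With probability $1-\delta$, each occurs in only $O(\epsilon M)$ repetitions.

The candidate $c^*$ then has score $O(\epsilon M)$ in step 2 of Algorithm 3, and hence so does $\hat c$. In particular, $\phi^*$ objects to only $O(\epsilon M)$ of the policies $\pi^{\hat c,i}$. All but an $O(\epsilon)$ fraction of them therefore have error $O(\epsilon)$. Every error is at most $1$, so their mixture has error $O(\epsilon)$.

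The number of episodes is $M(n_1+2m)$. Since $m\le d^6\epsilon^{-10}(d^4+\log|\Phi|)\cdot O(\Lambda^{6})$, this gives the stated bound. ∎

### A.3 Proof of Theorem 2

**Proof sketch.** We first analyze Algorithm 1 on Poisson samples. We then embed the demonstrations in a Poisson process, where they form the set of points below a random function from a $(d+2)$-dimensional space. A union bound transfers the guarantee, and Lemma 2 finishes the proof.

In this subsection every slot is kept, and we set

$$\bar n=20NH/\delta,\qquad \iota=1/\bar n,\qquad L=C\big(d\log(d\bar n)+\log|\Phi|\big).$$

Concatenate the episodes. Since $\pi_E$ is stationary, the conditional law of $x_t$ is obtained from $p_t$ by attaching an action from $\pi_E$. We also call this law $p_t$. All such laws lie in a fixed space $\mathcal M$ of signed measures of dimension $k\le d+2$.

Write $\Delta=Q-V$. Then $|\ell_Q|\le3.5|\Delta|\le2$.

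*Step 1: Poisson samples.* Suppose the input is a Poisson sample with a fixed intensity measure $G'$ of total mass $|G'|$. Given its size $n'$, the shuffled sample is i.i.d. from $G'/|G'|$. We have

$$Y_j+2Y_j^2\le(V^2-Q^2+\Delta^2)/50,$$

and the $\lambda_j$-average of the right side is nonpositive by (3). Lemma 6 and convexity give $n'G'(\ell_Q(\widehat\pi;\cdot))/|G'|\lesssim L$ for all $Q$, except with probability $2e^{-L}$.

If $|G'|\ge8L$, then $n'\ge|G'|/2$ except with probability $e^{-L}$. If $|G'|<8L$, we use $|\ell_Q|\le2$. In both cases, with probability at least $1-3e^{-L}$,

$$G'(\ell_Q(\widehat\pi;\cdot))\le CL\qquad\text{for all }Q.\tag{11}$$

*Step 2: embedding.* Generate the slots by applying Lemma 9 repeatedly, with the successive laws $p_t$. This produces i.i.d. standard exponential variables $\xi_t$ that are independent of the demonstrations. The multiset of slots is exactly the multiset of Poisson points below $G=\sum_{t\le n}\xi_tp_t$. Given the slots and $\xi_1,\dots,\xi_n$, the points above $G$ form a fresh Poisson process. This remains true at the stopping time $n$, by summing over its values. Markov's inequality gives $n,|G|\le\bar n$ with probability at least $1-\delta/5$.

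Take an Auerbach basis $\omega_1,\dots,\omega_k$ of $\mathcal M$ for the $\ell_1$ norm. Its elements have norm one, and every coordinate of a vector is bounded by the norm of that vector. Round the coordinates of $G$ to multiples $c_i$ of $1/(2k)$, and set

$$G'=\sum_ic_i\omega_i+\frac1{2k}\sum_i|\omega_i|,$$

where $|\omega_i|$ is the pointwise absolute value. Then $G'\ge G$, and $G'-G$ has mass at most $1$. When $|G|\le\bar n$, the measure $G'$ belongs to a deterministic family of at most $(4k\bar n+3)^k$ nonnegative measures.

Fix $G'$ in this family. Let $\mathcal E$ be the event that $G$ is rounded to $G'$ and (11) fails on the demonstrations. Given $\mathcal E$, with probability at least $1/e$ there is no point between $G$ and $G'$. In that case the demonstrations coincide, as a multiset, with the Poisson sample below $G'$. Step 1 therefore gives $\Pr(\mathcal E)\le3e^{1-L}$.

A union bound over the family shows that $G(\ell_Q(\widehat\pi;\cdot))\lesssim L$ for all $Q$, except with additional probability $\delta/5$.

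*Step 3: removing the exponential weights.* For $|u|\le1/2$ we have $\mathbb Ee^{u(1-\xi)}=e^u/(1+u)\le e^{u^2}$. Condition on the demonstrations. Apply this bound to a $1/\bar n$-net of the linear functionals $a$ on $\mathcal M$ of norm at most $2$. With probability $1-\delta/5$, all such functionals satisfy

$$\sum_ta(p_t)\le a(G)+\frac1{50}\sum_ta(p_t)^2+CL .$$

Take $a(p)=p(\ell_Q(\widehat\pi;\cdot))$, for which $a(p_t)^2/50\le p_t(\Delta^2)/4$. We obtain

$$\sum_tp_t\big(V^2-Q^2+\Delta^2/4\big)\lesssim L .\tag{12}$$

*Step 4: the value gap.* Combine (12) with Lemma 1 and $\mathrm{Var}_t(Q)\le2\mathrm{Var}_{p_t}(V)+2p_t(\Delta^2)$. Except with additional probability $\delta/5$, this gives (2) with error $O(L)$.

For any linear reward $r$, choose $q\in\mathcal F_{\phi^*}$ within $\iota$ of the normalized action-value function of $\widehat\pi$. Then $|e|\le2\iota$. Bernstein's inequality over $\mathcal F_{\phi^*}$ gives $|\bar R-J_r(\pi_E)|\lesssim\epsilon$ for all linear $r$, with probability $1-\delta/5$, provided $N\ge L/\epsilon^2$. Lemma 2 now gives

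$$\mathrm{Err}(\widehat\pi)\lesssim\epsilon+\frac{L}{\epsilon N}\lesssim\epsilon .$$

Finally, $d\log\log(2|\Phi|)\le d\log d+\log(2|\Phi|)$. So the stated $N$ meets the condition $N\ge L/\epsilon^2$ after $\epsilon$ is rescaled. ∎

### A.4 Lower Bounds

*Proof of Theorem 3.* For item 1, take an initial state with $d$ actions, where action $i$ leads to an absorbing state $i$. Assign the $i$-th basis vector as the feature of that action and of all actions in state $i$. The linear rewards correspond to vectors in $[0,1]^d$. Thus $\mathrm{Err}$ is the total variation distance between the learner's and the expert's first actions. Each episode gives one sample of the expert's first action. The claim is the standard $\Omega(d/\epsilon^2)$ lower bound for learning a distribution in total variation.

For item 2, let $\rho$ be uniform on $\{\pm1\}^k$ and let $\mathcal A=\{\pm1\}$. Every action leads to one absorbing state. Let $\phi_j(s,a)=(1,0)$ if $s$ is in the cube and $a=s_j$, and let $\phi_j(s,a)=(0,1)$ otherwise. Both coordinates of $\mu$ are the point mass at the absorbing state.

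In instance $j$ we have $\phi^*=\phi_j$, and the reward is its first coordinate. The expert first plays $s_j$ with probability $(1+8\epsilon)/2$, and afterwards plays $+1$. A policy has value $(1+\mathbb E[as_j])/4$, where $(s,a)$ is its first step. Error at most $\epsilon$ therefore requires $\mathbb E[as_j]\ge4\epsilon$. By Bessel's inequality, one policy achieves this for at most $1/(16\epsilon^2)$ indices.

Each episode has KL divergence at most $64\epsilon^2$ from an episode whose first action is uniform. For uniformly random $j$, Fano's inequality for lists bounds the success probability by

$$\frac{64N\epsilon^2+\log2}{\log(16\epsilon^2k)} .$$

Since $\epsilon^2k\ge\sqrt k$, the claim follows. ∎

*Proof of Proposition 1.* Let $\mathcal S=\{1,2\}$, let $\rho$ be uniform, and let $\phi^*(s,a)$ be the vector of next-state probabilities. Action $0$ moves to a uniform state. Each of $k=\lceil H\rceil$ other actions stays in place. The expert always plays $0$, so its states are i.i.d. and uniform.

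Let $n_s$ count the visits to $s$, and let $n=n_1+n_2$. By the Markov and Paley–Zygmund inequalities, with probability at least $\frac12\cdot\frac3{16}>\frac1{11}$ we have $n\le2NH$ and $|n_1-n_2|\ge\sqrt n/2$. By symmetry, assume $n_1>n_2$. Then $(n_1-n_2)/n\ge20/H$.

Put $u=(w_1-w_2)/2$. The policy $\pi_w$ plays $0$ with probabilities $f_1=1/(1+ke^u)$ and $f_2=1/(1+ke^{-u})$ in the two states. The likelihood equation is $n_1(1-f_1)=n_2(1-f_2)$, understood as a limit if $n_2=0$. It implies $f_1\ge(n_1-n_2)/n\ge20/H$. It also implies $u<0$, so $f_2\le1/H$. The flow equation gives

$$d^{\pi_w}(1)=\frac{1/(2H)+\gamma f_2/2}{1/H+\gamma(f_1+f_2)/2}\le\frac16,$$

whereas $d^{\pi_E}(1)=1/2$. ∎

## B Technical Lemmas

We use the elementary inequalities

$$e^{Y+Y^2}\le1+Y+2Y^2,\qquad e^{-Y-Y^2}\le1-Y\qquad(|Y|\le1/4).\tag{13}$$

**Lemma 6 (Weights).** Let $\mathcal H$ be finite, let $Y_j(h)\in[-1/4,1/4]$ be adapted, and let $\mathbb E_j$ condition on the past. Define $\lambda_j$ by (4). Suppose $\mathbb E_{h\sim\lambda_j}\mathbb E_j[Y_j+2Y_j^2]\le b$ for $j\le n$. Then, with probability at least $1-2\delta$,

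$$\sum_{j\le n}\mathbb E_jY_j(h)\le nb+2\log(|\mathcal H|/\delta)\qquad\text{for all }h .$$

*Proof.* By the first inequality in (13), $\sum_h\exp\sum_{j\le n}(Y_j+Y_j^2)$ has expectation at most $|\mathcal H|e^{nb}$. By the second, $\exp\sum_{j\le n}(\mathbb E_jY_j-Y_j-Y_j^2)$ has expectation at most $1$ for each $h$. Apply Markov's inequality to both, with a union bound for the second, and add the logarithms. ∎

**Lemma 7 (Normalization).** Let $\beta\ge2$ and $\nu\in(0,1)$. There is a set $\mathcal T$ of $D\times D$ matrices that depends only on $D,\beta,H,\nu$, with singular values in $[1/(3\beta H),3/\sqrt\nu]$ and $\log|\mathcal T|\lesssim D^2\log(D\beta H/\nu)$, such that the following holds.

Let $(y_t)$ be a random finite sequence with $1\le\|y_t\|\le2$ and expected length at most $2H$. Then for some $T\in\mathcal T$, the quantities

$$S=\sum_t\|Ty_t\|,\qquad \Omega=\mathbb E\Big[\mathbf 1\{S\le1\}\sum_t\frac{(Ty_t)(Ty_t)^\top}{\|Ty_t\|}\Big]$$

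satisfy

$$\Pr(S>1)\lesssim\frac{D\log(\beta H/\nu)}\beta,\qquad I\preceq\beta\Omega+\nu TT^\top .$$

*Proof.* Let $\chi(u)=u-u^2/2$ for $0\le u\le1$ and $\chi(u)=1/2$ for $u>1$. Write $S_A=\sum_t\|Ay_t\|$. Maximize

$$\log|\det A|-\frac\beta9\,\mathbb E\chi(S_A)-\frac\nu{18}\|A\|_F^2$$

over invertible matrices $A$. The objective is continuous and tends to $-\infty$ at infinity and near singular matrices, so a maximizer exists. Differentiating along $(I+uE)A$ for all $E$ gives

$$I=\frac\beta9\,\mathbb E\Big[\chi'(S_A)\sum_t\frac{(Ay_t)(Ay_t)^\top}{\|Ay_t\|}\Big]+\frac\nu9AA^\top.\tag{14}$$

Hence $\|A\|\le3/\sqrt\nu$. Testing (14) on a left singular vector with singular value $\sigma$ gives $1\le4\beta H\sigma/9+\sigma^2$, so $\sigma\ge1/(\beta H)$. Comparing the objective at $A$ with its value at $I/(\beta H)$ gives $\beta\Pr(S_A>1)\lesssim D\log(\beta H/\nu)$.

Round the entries of $A$ to the nearest multiples of $1/(D\beta H)$, and multiply by $2/3$. The result is $T=UA$, where $U$ has singular values in $[1/3,1]$. Let $\mathcal T$ consist of all matrices on this scaled grid whose singular values lie in the stated range.

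We have $\|Ty\|\le\|Ay\|$, so $S\le S_A$. This proves the probability bound. It also gives $\chi'(S_A)\le\mathbf 1\{S\le1\}$. Conjugating (14) by $U$ therefore yields

$$I/9\preceq UU^\top\preceq(\beta\Omega+\nu TT^\top)/9 .\qquad∎$$

**Lemma 8 (Transfer between samples).** Let $\|\cdot\|_1,\dots,\|\cdot\|_{n+m}$ be i.i.d. random seminorms on a space of dimension at most $k$, with $m\ge2kn/\epsilon$. With probability at least $1-\epsilon$,

$$\sum_{i\le n}\|e\|_i\le\frac{2kn}{\epsilon m}\sum_{i>n}\|e\|_i\qquad\text{for all }e .$$

*Proof.* Condition on the unordered collection, and let $\|\cdot\|$ be the sum of all the seminorms. Take an Auerbach basis $(e_l)$ for $\|\cdot\|$ modulo its kernel, and put $\sigma_i=\sum_l\|e_l\|_i$. Then $\|e\|_i\le\sigma_i\|e\|$ and $\sum_i\sigma_i\le k$.

By exchangeability and Markov's inequality, $\sum_{i\le n}\sigma_i\le kn/(\epsilon m)\le1/2$ with probability at least $1-\epsilon$. Rearranging proves the claim. ∎

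**Lemma 9 (Soft local times; Popov and Teixeira, 2015, Section 4).** Let $\mathcal X$ be countable. Take a Poisson process on $\mathcal X\times\mathbb R_+$ whose intensity is counting measure times Lebesgue measure. For a distribution $p$ on $\mathcal X$, let $\xi$ be the least $u$ such that some point $(x,h)$ has $h\le u\,p(x)$.

This point is almost surely unique, and $(x,\xi)$ has law $p\otimes\mathrm{Exp}(1)$. Delete it, and lower each remaining point $(x',h')$ by $\xi p(x')$. The result is a Poisson process with the original intensity, independent of $(x,\xi)$.
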